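# Joint Communication and QCD under Rare Recurrent Changes: Sharp Asymptotics of Capacity and of the Rate–Delay Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monostatic integrated sensing and communication over a finite-alphabet channel whose hidden state is a Markov chain with transition probabilities of order $\epsilon$. The transmitter observes an echo, which is either *noisy* (given the input, it has no common function with the receiver's output) or *complete* (it determines that output). We impose nondegeneracy conditions, chiefly that the capacity-achieving inputs are unique, reveal the state, and induce distinct output laws. We prove that the capacity is $\bar C-(K+o(1))\,\epsilon\log(1/\epsilon)$, where $\bar C$ is the capacity with perfect state information and $K$ is a single-letter quantity from quickest change detection. For false alarm rate $\epsilon^\beta$, $\beta\ge1$, we determine to leading order the region of achievable rate losses and average detection delays. We also find the optimal delays at a rate backoff $\epsilon^\theta$, $0<\theta<1$. The converse covers all feedback codes. With a complete echo, the encoder can react to a suspected change without altering the receiver's pre-change output law. With a noisy echo it cannot, and $K$ can jump when arbitrarily little noise is added to a feedback link.

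**Index Terms.** Integrated sensing and communication, quickest change detection, feedback capacity, finite-state Markov channels, CuSum test.

## I. Introduction

In a monostatic integrated sensing and communication (ISAC) system, one signal carries data and probes the environment [3]. The echo tells the transmitter when the environment has changed, so that it can raise an alarm and adapt its code. Until it has noticed the change, it signals for the wrong channel. Detection delay is therefore both a sensing metric and a source of rate loss.

Seo and Lim [2] introduced joint communication and quickest change detection (QCD) for open-loop codes. Lim and Seo [1] treated the monostatic model with a state-dependent data channel. They gave an achievable region in terms of mutual information and Kullback–Leibler (KL) divergence, and a converse for their own codebooks. Their model has one change, at a time held fixed while the block length grows, so the symbols spent on detection do not affect the rate. The channel tracking that motivates [1] involves changes that keep occurring. This is the case studied here.

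With recurrent changes the model is a finite-state Markov channel with generalized feedback. Even for output feedback, the general capacity formulas for such channels are multi-letter [4], [5], and the single-letter formula of [6] requires the state to be observed. For rare transitions, the filtering error [7] and the entropy rate [8], [9] of an uncontrolled hidden Markov chain are understood at order $\epsilon\log(1/\epsilon)$. We know of no corresponding result for feedback capacity when the optimal input depends on the state. In ISAC, Markov states have been studied for open-loop codes [10] and for a finite burst informed by one echo [11].

On the sensing side, controlled QCD is treated in [12]. Its data-efficient versions [13], [14] reserve a costly experiment for times when the CuSum statistic is elevated, and we use that idea. Here, however, the cost of an input is not prescribed. It depends on what the receiver can infer about the encoder's choices.

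Our contributions hold for finite alphabets, for the two classes of echo in Sec. II, and under the nondegeneracy assumptions stated there.

1. **Capacity.** Thm. 1 gives the $\epsilon\log(1/\epsilon)$ term of the capacity. It covers the independent echo of [1], noisy output feedback, and noiseless output feedback.
2. **Tradeoff with a full converse.** Thms. 2 and 3 give the leading-order tradeoff among rate, false alarm rate and detection delay, over all codes and detectors. The delay is averaged over change times and truncated at a horizon much longer than its optimal value.
3. **Hidden adaptation.** We identify the input laws that an encoder near capacity can adopt while a change is still only suspected. For a noisy echo, only the old capacity-achieving law is available. For a complete echo, the available laws form a convex set described by one divergence inequality.

*Notation:* Logarithms are natural. We write $PW$ for the output law of a channel $W$ with input law $P$, $P\times W$ for the joint law, and $D(W\|W'|P)$ for conditional KL divergence. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\to0$ unless stated otherwise. We put $\ell=\log(1/\epsilon)$ and write $\mathrm{poly}(\ell)$ for a quantity bounded by a power of $\ell$. The letters $c,c'$ denote positive constants that may change from line to line.

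## II. Problem Statement

### A. Channel model

The state $S_t$ is a stationary Markov chain on a finite set $\mathcal S$ with transition matrix $I+\epsilon\Gamma$. Here $\Gamma=(\gamma_{rs})$ is an irreducible generator with stationary law $\pi$. Let $\mathcal E=\{(r,s):r\ne s,\ \gamma_{rs}>0\}$ and $\lambda_{rs}=\pi_r\gamma_{rs}$. Changes from $r$ to $s$ thus occur with frequency $\lambda_{rs}\epsilon$. Neither terminal observes the state.

Given the states, the channel is memoryless with law $p_s(y,\tilde y|x)$ on finite alphabets. The echo $Y$ has marginal law $V_s(y|x)$, and the receiver's output $\tilde Y$ has marginal law $W_s(\tilde y|x)$. Let $C_s$ be the capacity of $W_s$ and $Q_s$ its capacity-achieving output law. Recall that
$$e_s(x):=C_s-D(W_s(\cdot|x)\|Q_s)\ge0 .$$

**Assumption 1.** Each $W_s$ has distinct rows and a unique capacity-achieving input law $P_s$. Moreover, $e_s(x)>0$ outside $\mathcal X_s:=\operatorname{supp}P_s$.

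**Assumption 2.** The support of $V_s(\cdot|x)$ does not depend on $s$, and $D(V_s\|V_r|P_a)>0$ for all states $a$ and all $r\neq s$.

**Assumption 3.** The laws $Q_s$, $s\in\mathcal S$, are distinct.

Assumption 1 holds for every binary-input channel of positive capacity. The echo belongs to one of two classes.

- **(N) Noisy echo.** For each $(x,s)$, the maximal correlation of $Y$ and $\tilde Y$ under $p_s(\cdot,\cdot|x)$ is less than one. Equivalently, they have no nonconstant common function [15]. This includes the conditionally independent echo of [1], and feedback of $\tilde Y$ through any channel with positive entries.
- **(F) Complete echo.** There is a fixed function $\psi$ with $\tilde Y=\psi(X,Y)$, and $D(W_s\|W_r|P_a)>0$ for all $a$ and all $r\ne s$. This includes $Y=\tilde Y$, and output feedback accompanied by a radar return.

### B. Code definition

An $(e^{nR},n)$ code has a uniform message $M$, an encoder $X_t=x_t(M,Y^{t-1})$, a decoder $\hat M(\tilde Y^n)$, and a detector. At each time $t$, the detector decides from $(M,Y^t)$ whether to raise an alarm. A sequence of codes is reliable if $\mathsf P(\hat M\neq M)\to0$ as $n\to\infty$. The capacity $C(\epsilon)$ is the supremum of the rates of reliable sequences.

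### C. Performance metrics

Fix an integer horizon $w=w(\epsilon)$ with $w/\ell\to\infty$ and $w\le\mathrm{poly}(\ell)$. The results do not depend on this choice. An alarm is false if no change occurred in the preceding $w$ steps, and a change that goes unreported is charged delay $w$. With $N_\nu$ the first alarm time at or after $\nu$, define
$$\mathsf{FAR}=\limsup_{n\to\infty}\max_m\frac1n\sum_{t=w+1}^n\mathsf P(\text{alarm at }t,\ S_{t-w}=\dots=S_t\mid M=m),$$
$$\mathsf{ADD}_{rs}=\limsup_{n\to\infty}\max_m\frac1n\sum_{\nu=2}^n\mathsf E\big[\min\{N_\nu-\nu+1,w\}\mid S_{\nu-1}=r,S_\nu=s,M=m\big].$$
As in [1], the worst message is taken. Our converse uses only averages over messages.

### D. Supplementary definitions

Let $\bar C=\sum_s\pi_sC_s$. For an input law $P$, put
$$D_{rs}(P)=D(V_s\|V_r|P),\qquad G_s(P)=C_s-I(P,W_s)=\sum_xP(x)e_s(x)+D(PW_s\|Q_s).\tag{1}$$
The first quantity is the speed of detection. The second is the rate lost by using $P$ in state $s$.

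The set of *admissible laws* is
$$\mathcal A_{rs}=\begin{cases}\{P_r\}&\text{under (N)},\\[2pt] \{P:\ \operatorname{supp}P\subseteq\mathcal X_r,\ \ D(PW_s\|Q_r)\le D(W_s\|W_r|P)\}&\text{under (F)}.\end{cases}\tag{2}$$
This set is compact and convex, and it contains $P_r$ by data processing. Also $D_{rs}>0$ on $\mathcal A_{rs}$. Indeed, under (F), $D_{rs}(P)=0$ and $P\in\mathcal A_{rs}$ would give $PW_r=Q_r$. Then $P=P_r$, contrary to Assumption 2.

## III. Main Results

**Theorem 1 (Capacity).** *Under Assumptions 1–3 and either (N) or (F),*
$$C(\epsilon)=\bar C-(K+o(1))\,\epsilon\log\frac1\epsilon,\qquad K=\sum_{(r,s)\in\mathcal E}\lambda_{rs}\min_{P\in\mathcal A_{rs}}\frac{C_s-I(P,W_s)}{D(V_s\|V_r|P)}.$$

No sensing requirement is imposed here, yet the answer has the form of a QCD cost. The encoder cannot afford to switch openly to a new input law until it has about $\ell$ nats of evidence. Collecting them with law $P$ takes $\ell/D_{rs}(P)$ symbols, each of which loses $G_s(P)$.

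The inequality in (2) compares two rates at which evidence accumulates after a change. The right side is the rate for an observer of both $X$ and $\tilde Y$. The left side is the rate at which $\tilde Y$ alone departs from $Q_r$. While the first is larger, the encoder's false suspicions remain improbable given the receiver's outputs, and their effect on the output law can be cancelled exactly.

Next we add the sensing requirement. Call a finite vector $(\kappa,(\tau_{rs})_{\mathcal E})$ *$\beta$-achievable* if, as $\epsilon\to0$, there are reliable code sequences with
$$R\ge\bar C-(\kappa+o(1))\epsilon\ell,\qquad\mathsf{FAR}\le\epsilon^\beta,\qquad\mathsf{ADD}_{rs}\le(\tau_{rs}+o(1))\ell .$$

**Theorem 2 (Rate–delay region).** *Let $\beta\geq1$. Under Assumptions 1–3 and either (N) or (F), $(\kappa,(\tau_{rs}))$ is $\beta$-achievable if and only if there are laws $P_{rs}\in\mathcal A_{rs}$ and $P'_{rs}$, with $D_{rs}(P'_{rs})>0$, such that*
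$$\tau_{rs}\ge\frac1{D_{rs}(P_{rs})}+\frac{\beta-1}{D_{rs}(P'_{rs})}\quad\text{for all }(r,s)\in\mathcal E,$$
$$\kappa\ge\sum_{(r,s)\in\mathcal E}\lambda_{rs}\left[\frac{G_s(P_{rs})}{D_{rs}(P_{rs})}+(\beta-1)\frac{G_s(P'_{rs})}{D_{rs}(P'_{rs})}\right].$$

The last $(\beta-1)\ell$ nats of evidence are collected with an unrestricted law $P'$. In this stage the link carries $I(P',W_s)$ nats per symbol and detects at speed $D(V_s\|V_r|P')$, which is the pair in [1, Thm. 1]. Thm. 2 shows that no code does better in this stage. It also shows that the first $\ell$ nats are subject to the further constraint (2).

**Theorem 3 (Polynomial backoff).** *Let $0<\theta<1$ and $\beta\ge\theta$. Under Assumptions 1–2 and either (N) or (F), reliable code sequences with $R\ge\bar C-\epsilon^\theta$, $\mathsf{FAR}\le\epsilon^\beta$ and $\mathsf{ADD}_{rs}\le(\tau_{rs}+o(1))\ell$ exist if and only if, for all $(r,s)\in\mathcal E$,*
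$$\tau_{rs}\ge\frac{\theta}{\max_{P\in\mathcal A_{rs}}D_{rs}(P)}+\frac{\beta-\theta}{\max_PD_{rs}(P)}.$$

As $\theta\to0$, this tends to the pure-sensing value familiar from [12]. The tradeoff therefore lies in how fast the rate approaches $\bar C$.

**Remark 1.** If the decoder is given the states, all three theorems hold without Assumption 3. Otherwise that assumption cannot be dropped from Thm. 1. The Gilbert–Elliott channel with output feedback violates it, and the formula would give $K=0$. Its capacity is $\log2$ minus the entropy rate of the noise [16], which by [9] equals $\bar C-\sum_{\mathcal E}\lambda_{rs}\,\epsilon\ell+O(\epsilon)$.

Achievability is proved in Sec. IV and the converses in App. A.

## IV. Achievability

For $0<\theta\le1$ and $\beta\ge\theta$, define
$$\tau_{rs}(P,P')=\frac\theta{D_{rs}(P)}+\frac{\beta-\theta}{D_{rs}(P')},\qquad \kappa_{rs}(P,P')=\frac{\theta\,G_s(P)}{D_{rs}(P)}+\frac{(\beta-\theta)G_s(P')}{D_{rs}(P')}.$$

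**Proposition 1.** *Suppose Assumptions 1–2 and either (N) or (F) hold. If $\theta=1$, suppose also that Assumption 3 holds or that the decoder knows the states. For any $P_{rs}\in\mathcal A_{rs}$ and $P'_{rs}$ with $D_{rs}(P'_{rs})>0$, there are reliable code sequences with*
$$R\ge\bar C-\Big(\sum_{\mathcal E}\lambda_{rs}\kappa_{rs}(P_{rs},P'_{rs})+o(1)\Big)\epsilon\ell-o(\epsilon^\theta),$$
$$\mathsf{FAR}\le\epsilon^\beta,\qquad \mathsf{ADD}_{rs}\le\big(\tau_{rs}(P_{rs},P'_{rs})+o(1)\big)\ell .$$

This gives the direct parts of all three theorems, with $\theta=\beta=1$ for Thm. 1 and $\theta=1$ for Thm. 2. The proof uses the following scales.

| Variable | Role | Scaling |
|---|---|---|
| $w$ | frame length | $\ell\ll w\le\mathrm{poly}(\ell)$ |
| $L$ | subblock length | $\lceil\ell^{1/2}\rceil$ |
| $\eta$ | threshold margin | $\ell^{2/3}$ |

For $r\neq s$ with $(r,s)\notin\mathcal E$, set $P_{rs}=P'_{rs}=P_r$. Fix $\delta\in(0,1/2)$, and replace each law $P\in\{P_{rs},P'_{rs}\}$ by $(1-\delta)P+\delta P_r$. This preserves admissibility. By continuity and a diagonal argument, it suffices to prove the proposition for the modified laws.

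### A. Proposed joint communication and QCD strategy

We first describe a randomized input policy, and then turn it into a code.

**Frames.** Time is divided into frames of length $w$. Each frame has a *nominal state* $r$. It is the maximum likelihood estimate from the last $\lceil B_0\ell\rceil$ input–echo pairs of the previous frame, where $B_0$ is a large constant. In the first frame it is arbitrary. Within a frame, the encoder computes the CuSum statistics
$$\Lambda^s_t=\max_{1\le k\le t}\sum_{i=k}^t\log\frac{V_s(Y_i|X_i)}{V_r(Y_i|X_i)},\qquad s\ne r,$$
and passes through up to three stages.

1. It uses the *watch policy* below until the first time $T_1$ at which $\max_s\Lambda^s_t\ge\theta\ell+\eta$. Let $\hat s$ be the maximizer.
2. It sends i.i.d. $P'_{r\hat s}$ symbols until the first time $T_2\ge T_1$ at which $\Lambda^{\hat s}_t\ge\beta\ell+\eta$.
3. It sends i.i.d. $P_{\hat s}$ symbols until the frame ends.

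The *schedule* $Z=(r,T_1,\hat s,T_2)$ of a frame takes $O(w^2)$ values.

**Watch policy.** Call $s\neq r$ *active* if $P_{rs}\ne P_r$. If no state is active, as is always the case under (N), the inputs are i.i.d. $P_r$.

Otherwise (F) holds, so the encoder knows $\tilde Y$. Divide the frame into subblocks of length $L$. Let $\mathcal T(P,s)$ be the set of subblocks $(\boldsymbol x,\tilde{\boldsymbol y})$ whose joint type is supported on $\operatorname{supp}(P\times W_s)$ and is within total variation $\zeta$ of $P\times W_s$. The constants $\zeta>0$ and $J\ge2$ are fixed in App. B. In particular, the sets $\mathcal T(P_r,a)$, $a\in\mathcal S$, are disjoint.

Subblock $j$ has a mode $A_j$. It equals an active state $s$ in either of two cases:

- the preceding $J$ subblocks were all idle and all lie in $\mathcal T(P_r,s)$;
- the preceding subblock had mode $s$ and lies in $\mathcal T(P_{rs},s)$.

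Otherwise the subblock is *idle*. In mode $s$ its input has law $P_{rs}^L$. When idle, its input has law
$$P^\circ_j=\frac{P_r^L-\sum_sq_j(s)P_{rs}^L}{1-\sum_sq_j(s)}.\tag{3}$$
Here $q_j(s)$ is the probability that $A_j=s$ given the receiver's outputs in subblocks $1,\dots,j-1$. It is computed for the uninterrupted watch policy in the constant state $r$.

**Lemma 1.** *For small $\epsilon$, (3) defines a probability law, and $P_j^\circ=(1+O(e^{-L}))P_r^L$ pointwise. If the state is $r$ throughout and the watch policy is not interrupted, then every input has law $P_r$ and the outputs $\tilde Y_t$ are exactly i.i.d. $Q_r$.*

The proof is in App. B. As in posterior matching [17], what is held fixed is the input law given the receiver's past. The input law given the transmitter's past is free to move.

**Codebook generation.** Let $\Pi_t$ be the conditional law of $X_t$ given all earlier inputs and outputs. Run the policy for a superblock of $k$ frames, of length $n_0=kw$. For each $t\le n_0$ and each of the finitely many possible values $\Pi$ of $\Pi_t$, draw an independent symbol $U_{t,\Pi}\sim\Pi$, and send $X_t=U_{t,\Pi_t}$. The array $U$ takes finitely many values, and each value is a deterministic feedback strategy. A codeword is a sequence of independent copies of $U$, one per superblock. Codewords are drawn independently.

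**Quickest change detection.** An alarm is raised at time $t$ if, for every $a\in\mathcal S$, there are $b\neq a$ and an interval $\mathcal I\subseteq[t-w,t]$ such that
$$\sum_{i\in\mathcal I}\log\frac{V_b(Y_i|X_i)}{V_a(Y_i|X_i)}\ge\beta\ell+\eta.\tag{4}$$
We say that such an interval *rejects* $a$.

Before the analysis we record three estimates. They hold conditionally on the state path and on the past. Every $\Pi_t$ dominates $\delta P_a$ for some $a$, so Assumption 2 gives
$$D_{ab}(\Pi_t)\ge c\qquad\text{for all }a\ne b.\tag{5}$$

**(E1)** If the state is constant on the symbols used for a nominal estimate, that estimate is wrong with probability at most $\epsilon^2$. This follows from (5) and Azuma's inequality for $B_0$ large.

**(E2)** Call a frame *quiet* if the state equals the nominal state throughout it. By Ville's inequality for likelihood ratios, the first threshold is reached in a quiet frame with probability at most $p:=|\mathcal S|w\epsilon^\theta e^{-\eta}$. Note that $p\cdot\mathrm{poly}(\ell)=o(\epsilon^\theta)$.

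**(E3)** Call a stretch of $O(w)$ symbols *regular* if, on every subinterval $\mathcal I$, the count of each $(x,y,\tilde y)$ is within $\ell^{0.1}|\mathcal I|^{1/2}$ of $\sum_{t\in\mathcal I}\Pi_t(x)p_{S_t}(y,\tilde y|x)$. By Azuma's inequality, a stretch is irregular with probability $o(1/w)$.

**Lemma 2.** *Consider a regular frame with nominal state $r$. Suppose that the state is $r$ before local time $\nu\in[1,w]$ and $s\ne r$ from $\nu$ on. Then, uniformly in $\nu$,*
$$\sum_{t=1}^wG_{S_t}(\Pi_t)\le(\kappa_{rs}(P_{rs},P'_{rs})+o(1))\ell .$$
*Unless the frame ends first, $\hat s=s$ and $T_2-\nu=(\tau_{rs}(P_{rs},P'_{rs})+o(1))\ell$.*

*Proof.* On idle subblocks, $\Pi_t=(1+O(e^{-L}))P_r$ by Lemma 1. By regularity, an idle subblock lying wholly in state $a$ belongs to $\mathcal T(P_r,a)$. Likewise, a mode-$s$ subblock lying in state $s$ belongs to $\mathcal T(P_{rs},s)$.

At most one subblock straddles the change, and $J\ge2$. Hence no mode other than $s$ ever starts, and mode $s$ does not start before $\nu$. If $s$ is active, mode $s$ starts within $J+1$ subblocks of $\nu$ and persists. Whether or not $s$ is active, $\Pi_t=P_{rs}+o(1)$ for all but $O(L)$ times in $[\nu,T_1]$.

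On a pre-change interval $\mathcal I$, each log-likelihood sum against $r$ is at most $-c|\mathcal I|+O(\ell^{0.1}|\mathcal I|^{1/2})\le O(\ell^{0.2})$. Thus $T_1\geq\nu$. After the change, the increments for $s$ have conditional mean $D_{rs}(\Pi_i)$. Those for $a\ne r,s$ have mean $D_{rs}(\Pi_i)-D_{as}(\Pi_i)\le(1-c')D_{rs}(\Pi_i)$, by (5). So for $0\le t-\nu=O(\ell)$,
$$\Lambda^s_t=\sum_{i=\nu}^tD_{rs}(\Pi_i)+O(\ell^{0.6}),\qquad\Lambda^a_t\le(1-c')\sum_{i=\nu}^tD_{rs}(\Pi_i)+O(\ell^{0.6}).$$
Unless the frame ends first, it follows that $\hat s=s$ and
$$T_1-\nu=\Big(\frac{\theta}{D_{rs}(P_{rs})}+o(1)\Big)\ell,\qquad T_2-T_1=\Big(\frac{\beta-\theta}{D_{rs}(P'_{rs})}+o(1)\Big)\ell .$$
The loss before $\nu$ is $O(we^{-L})$, and the loss after $T_2$ is zero. Summing over the two remaining stages proves the bound. ∎

### B. Communication probability of error analysis

The superblock pairs $(U,\tilde Y^{n_0})$ form a stationary ergodic finite-alphabet process. Since the copies of $U$ are independent, its mutual information rate is at least $I(U;\tilde Y^{n_0})$. By the Shannon–McMillan–Breiman theorem and the random coding bound [18], the ensemble error probability vanishes whenever $R<I(U;\tilde Y^{n_0})/n_0$.

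Let $Z^k$ be the sequence of schedules. The input $X_t$ is a function of $(U,Z^k,\tilde Y^{t-1})$, and $U$ is independent of the states. Omitting the superscript $n_0$, we obtain
$$\begin{aligned}I(U;\tilde Y)&\ge H(\tilde Y|S)-H(\tilde Y|U,S)-H(S|\tilde Y)\\&\ge\Big[H(\tilde Y|S)-\sum_tH(\tilde Y_t|X_t,S_t)\Big]-H(Z^k|S)-H(S|\tilde Y).\end{aligned}\tag{6}$$
We bound each term per frame. The first two and last two frames are ignored, since their effect vanishes as $k\to\infty$.

*The bracket.* Expand $H(\tilde Y|S)$ over frames, and condition each term further on all inputs and outputs before that frame. Define the loss of a frame as $\sum_tC_{S_t}$ minus its contribution to the bracket.

In a quiet frame, (E2) shows that the law of $(X,\tilde Y)$ is within total variation $p$ of its law under the uninterrupted watch policy. By Lemma 1, that policy contributes exactly $wC_r$. The loss is therefore $O(pw+p\log(1/p))=o(\epsilon^\theta)$.

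In any other frame, condition also on the earlier symbols of the frame. The loss is then at most the conditional expectation of $\sum_tG_{S_t}(\Pi_t)$. There are three cases.

- The nominal state is the initial state $r$, and the frame contains exactly one change, to $s$. This has probability at most $\lambda_{rs}\epsilon w$. By Lemma 2 and (E3), the loss is at most $(\kappa_{rs}(P_{rs},P'_{rs})+o(1))\ell$.
- The state is constant but differs from the nominal state. By (E1) this has probability $O(\epsilon\ell)$. By Lemma 2 with $\nu=1$ and (E3), the loss is $O(\ell)$.
- Any other outcome requires two changes within two frames, or the error event of (E1). This has probability $O(\epsilon^2w^2)$, and the loss is $O(w)$.

Since $\ell=o(w)$, the mean loss per frame is at most
$$w\epsilon\ell\Big(\sum_{\mathcal E}\lambda_{rs}\kappa_{rs}(P_{rs},P'_{rs})+o(1)\Big)+o(\epsilon^\theta).\tag{7}$$

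*The schedules.* Call frame $j$ *calm* if the state is constant over frames $j-1$ and $j$. In a calm frame, the state path determines $Z_j$ except with probability $p+\epsilon^2$. A frame fails to be calm with probability $O(\epsilon w)$. Hence
$$H(Z_j|S)=O(\epsilon w\log w)+o(\epsilon^\theta).\tag{8}$$

*The states.* If the decoder knows the states, the last term of (6) is absent. If $\theta<1$, it is at most $H(S^{n_0})$, which is $O(\epsilon\ell)=o(\epsilon^\theta)$ per symbol for large $k$.

In the remaining case we adapt the block argument of [9]. Let $\sigma_j$ be the state $a$ for which $Q_a$ is closest to the output type of frame $j$. By Assumption 3, Lemma 1, (E1) and (E2), $\sigma_j$ is wrong in a calm frame with probability at most $\epsilon^2+p+O(e^{-cw})$.

Let $F$ be the event that frames $j-2,\dots,j+2$ contain at least two changes, or that $\sigma_i$ is wrong for a calm frame $i\in\{j-1,j+2\}$. Then $\mathsf P(F)=O(\epsilon^2w^2+p)$. Outside $F$, the following hold.

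- If the state changes within frame $j$, then frames $j-1$ and $j+2$ are calm and $\sigma_{j-1}\ne\sigma_{j+2}$.
- If the state is constant on frame $j$, then at least one of $\sigma_{j-1},\sigma_{j+2}$ equals that state.

So outside $F$, agreement of the two estimates determines the state path on frame $j$. Disagreement has probability $O(\epsilon w)$ and leaves $O(w)$ possible paths. The conditional entropy of the path on frame $j$ given $\tilde Y$ is thus at most
$$O\big(\mathsf P(F)(\ell+w)\big)+O(\epsilon w\log w)=O(\epsilon w\log w)+o(\epsilon^\theta).\tag{9}$$

Since $\log w=o(\ell)$, inserting (7)–(9) into (6) and taking $k$ large gives the rate in Proposition 1.

### C. QCD analysis

Suppose the state is $a$ throughout $[t-w,t]$. An alarm at $t$ requires $a$ to be rejected. For every codeword, Ville's inequality bounds the probability of this by $|\mathcal S|(w+1)e^{-\beta\ell-\eta}\le\epsilon^\beta$. Hence $\mathsf{FAR}\le\epsilon^\beta$.

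Now condition on a change from $r$ to $s$ at a time $\nu$ outside the first three frames of a superblock. With probability $1-o(1/w)$, the stretch $[\nu-3w,\nu+w]$ is regular and has no other change, and the frame containing $\nu$ has nominal state $r$. The complementary event contributes $o(1)$ to the truncated delay.

On this event, take a large constant $B_1$. By (5), the interval $[\nu-B_1\ell,\nu-1]$ rejects every $a\ne r$, and the interval $[\nu,\nu+B_1\ell]$ rejects $r$. Since $2B_1\ell<w$, the delay is at most $B_1\ell+1$.

If $\nu$ is not among the last $B_1\ell$ positions of its frame, Lemma 2 shows that $r$ is already rejected at time $T_2$. The delay is then at most $(\tau_{rs}(P_{rs},P'_{rs})+o(1))\ell$. The excluded positions form a fraction $O(\ell/w)=o(1)$. For large $k$, this proves the delay bound on average over the ensemble.

Finally, fix $\epsilon$ and $k$, and let $n\to\infty$. The policy restarts in each superblock, so changing one copy of $U$ changes the time-averaged delay of a codeword by $O(1/n)$. By McDiarmid's inequality, with probability tending to one, a codeword's delays exceed their ensemble means by at most $1$. Choose codebooks in which both the error probability and the fraction of exceptional codewords vanish, and delete those codewords. This proves Proposition 1. ∎

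## V. Numerical Examples

Both examples have two states with $\gamma_{12}=\gamma_{21}=1$, and $V_s=W_s$. We compare a conditionally independent echo with output feedback $Y=\tilde Y$. The two echoes have the same marginal law.

### A. Binary channel example

Let $W_1$ have crossover probabilities $(0.1,0.3)$ on inputs $(0,1)$, and let $W_2$ have $(0.3,0.1)$. Then $C_1=C_2\approx0.2056$, $P_1(1)\approx0.472$ and $P_2(1)\approx0.528$. Take $\beta=1$ and $\tau_{12}=\tau_{21}=\tau$.

With the independent echo, $K\approx0.0175$. The region of Thm. 2 is a quadrant with corner $(\kappa,\tau)\approx(0.0175,7.35)$.

With output feedback,
$$D(Q_2\|Q_1)\approx0.111<0.134\approx D(W_2\|W_1|P_2).$$
Thus $P_2\in\mathcal A_{12}$, and by symmetry $K=0$. Tracking is free at order $\epsilon\ell$, although the optimal input depends on the state. The point mass at $x=0$ also lies in $\mathcal A_{12}$. The boundary of the region is a curve from approximately $(0,7.47)$ to $(1.34,6.51)$.

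### B. Band selection example

The transmitter picks one of two bands, each a 65-ary symmetric channel, and the receiver sees which band was used. In state $s$, band $s$ has error probability $1/3$ and the other band has error probability $2/3$. The band capacities differ by $\log4$, so $P_s$ puts mass $4/5$ on band $s$. Every input has divergence $\frac13\log2$ between the two states.

Let $d$ denote binary KL divergence. With the independent echo,
$$K=\frac{d(4/5\|1/5)}{\frac13\log2}=3.6 .$$
With output feedback, data processing shows that it is optimal to be uniform within each band. Mass $u$ on band 1 is then admissible for the change $1\to2$ exactly when $d(u\|4/5)\le\frac13\log2$, and it loses $d(u\|1/5)$ per symbol. The best value is $u\approx0.494$, which gives $K\approx0.93$.

Now let the feedback link replace its symbol by a uniform one with probability $\sigma\in(0,1)$. This echo is of class (N), so Thm. 1 gives $K\to3.6$ as $\sigma\downarrow0$. At $\sigma=0$ the value is $0.93$. The coefficient $K$ is therefore discontinuous at noiseless feedback.

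## VI. Discussion

When changes recur, detection delay and rate loss are governed by the same accumulation of evidence. Below $\log(1/\epsilon)$ nats, an encoder operating near capacity is confined to $\mathcal A_{rs}$. Above that level it may use any input law, and pays the corresponding loss in mutual information.

Several cases are not covered:

- echoes that share only part of the receiver's output;
- states that a capacity-achieving input cannot distinguish;
- coinciding output laws $Q_s$ in Thms. 1 and 2, when the decoder does not know the states;
- continuous alphabets.

Our achievability result also concerns delay averaged over change times, rather than the Lorden criterion of [1]. When $K=0$, we have not determined the order of the remaining loss.

## Appendix A: Proof of the Converses

**Proposition 2.** *Suppose Assumptions 1–2 and either (N) or (F) hold, and let $0<\theta\le1$ and $\beta\ge\theta$. Consider reliable code sequences with $\bar C-R\le O(\epsilon^\theta\ell)$ and $\mathsf{FAR}\le\epsilon^\beta$. The decoder may know the states. Then there are numbers $k_{rs}=k_{rs}(\epsilon)\ge0$ such that*
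$$\epsilon\ell\sum_{\mathcal E}\lambda_{rs}k_{rs}\le(1+o(1))(\bar C-R+\epsilon)\tag{10}$$
*and, for all fixed $u,v\ge0$ that are not both zero,*
$$uk_{rs}+v\frac{\mathsf{ADD}_{rs}}\ell\ge\min_{P\in\mathcal A_{rs},\ D_{rs}(P')>0}\big[u\kappa_{rs}(P,P')+v\tau_{rs}(P,P')\big]-o(1).\tag{11}$$

We first deduce the theorems. For Thm. 1, take $\theta=\beta=1$, $(u,v)=(1,0)$, and a detector that never raises an alarm. For Thm. 3, take $(u,v)=(0,1)$.

For Thm. 2, take $\theta=1$. Extend $D_{rs}$ and $G_s$ homogeneously to nonnegative vectors $\mu$ on $\mathcal X$, and write $|\mu|$ for the total mass. Let $\mathcal R_{rs}$ be the set of pairs that dominate some $(\kappa_{rs}(P,P'),\tau_{rs}(P,P'))$. Equivalently, these are the pairs that dominate $(G_s(\mu)+G_s(\mu'),\,|\mu|+|\mu'|)$ for some
$$\mu\in\operatorname{cone}\mathcal A_{rs},\qquad D_{rs}(\mu)=1,\qquad D_{rs}(\mu')=\beta-1 .$$
Since $G_s$ is convex and continuous, $\mathcal R_{rs}$ is closed, convex and upward closed. By (10), the $k_{rs}$ converge along a subsequence to limits $k^*_{rs}$ with $\sum\lambda_{rs}k^*_{rs}\le\kappa$. By (11) and the separation theorem, $(k^*_{rs},\tau_{rs})\in\mathcal R_{rs}$. This is the assertion of Thm. 2.

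The rest of this appendix proves Proposition 2.

**Step 1: Decomposing the rate loss.** Let $\mathcal H_t=(\tilde Y^{t-1},S^t)$. For each value $h$ of $\mathcal H_t$, with current state $a$, put
$$\begin{aligned}\xi_t(h)&=C_a-I(M;\tilde Y_t|\mathcal H_t=h)\\&=\mathsf E[e_a(X_t)|h]+D(P_{\tilde Y_t|h}\|Q_a)+I(X_t;\tilde Y_t|M,\mathcal H_t=h).\end{aligned}\tag{12}$$
All three terms are nonnegative. Conditioning also on future states changes none of them.

Fano's inequality bounds $nR$ by $I(M;\tilde Y^n|S^n)$ plus a term sublinear in $n$. For each $\epsilon$, we may therefore fix $n\ge w/\epsilon$ so large that
$$\sum_t\mathsf E\xi_t\le n(\bar C-R+\epsilon).$$
We also require that, at this $n$, the false alarm rate be at most $2\epsilon^\beta$ and the delays be at most $\mathsf{ADD}_{rs}+1$.

Fix $(r,s)\in\mathcal E$, and choose $\nu$ uniformly in $[w+1,n-w+1]$. Define two laws.

- $\mathsf P_0$ conditions on the state being $r$ throughout $[\nu-w,\nu+w-1]$. This event has probability $\pi_r(1-o(1))$.
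- $\mathsf P_1$ conditions on the state being $r$ on $[\nu-w,\nu-1]$ and $s$ on $[\nu,\nu+w-1]$. This event has probability $\lambda_{rs}\epsilon(1-o(1))$.

Relabel the window $[\nu,\nu+w-1]$ as $[1,w]$. Let $\Omega$ consist of $\nu$, $M$, and all states, inputs and outputs before the window. By the Markov property, $\Omega$ has the same law under $\mathsf P_0$ and $\mathsf P_1$.

Put $\Xi_i=\mathsf E_i\sum_{t=1}^w\xi_t$ and $k_{rs}=\Xi_1/\ell$. On a given state path, the windows that satisfy the second condition are disjoint, over all $\nu$ and all $(r,s)$. This proves (10). Each time lies in at most $w$ windows, so
$$\Xi_0\le\mathrm{poly}(\ell)\,\epsilon^\theta.\tag{13}$$
Similarly, if $N$ is the first alarm time in the window,
$$\mathsf P_0(N\le w)=O(w\epsilon^\beta),\qquad\mathsf E_1\min\{N,w\}\le(1+o(1))(\mathsf{ADD}_{rs}+1).\tag{14}$$

Let $a=r$ for $i=0$ and $a=s$ for $i=1$, and let $\tilde{\mathsf P}_i$ be the law of $\tilde Y^w$ under $\mathsf P_i$. The first two terms of (12), with the chain rule and convexity of divergence, give
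$$\mathsf E_i\sum_{t=1}^we_a(X_t)+D(\tilde{\mathsf P}_i\|Q_a^w)\le\Xi_i.\tag{15}$$
This is a local form of the fact that good codes approximate the optimal output law [19].

For the third term, the rows of $W_r$ are distinct, so Pinsker's inequality gives
$$I(P,W_r)\ge c\Big(1-\sum_xP(x)^2\Big)\ge c\big(1-\max_xP(x)\big).$$
Let $\varphi_t(\Omega,\tilde Y^{t-1})$ be the most likely value of $X_t$ given $(\nu,M,\mathcal H_t)$ under $\mathsf P_0$. Then
$$\sum_{t=1}^w\mathsf P_0\big(X_t\ne\varphi_t(\Omega,\tilde Y^{t-1})\big)=O(\Xi_0).\tag{16}$$

**Step 2: Loss in terms of input counts.** Fix a large constant $B$. Call the window *typical* if, on every subinterval of $[1,B\ell]$, the count of each $(x,y,\tilde y)$ is within $\ell^{0.6}$ of $p_a(y,\tilde y|x)$ times the count of $x$. By Azuma's inequality, this has $\mathsf P_i$-probability $1-o(1)$.

Let $T\le T'\le B\ell$ be arbitrary random times. Let $\mu$ and $\mu'$ be the input counts on $[1,T]$ and $(T,T']$, divided by $\ell$. We claim that
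$$\mathsf E_i[G_a(\mu)+G_a(\mu')]\le\Xi_i/\ell+o(1).\tag{17}$$

To see this, let $\hat Q_{\mathcal I}$ be the output type on an interval $\mathcal I$, and put
$$\Phi=\max_{0\le t\le t'\le w}\big[tD(\hat Q_{[1,t]}\|Q_a)+(t'-t)D(\hat Q_{(t,t']}\|Q_a)\big].$$
By the method of types, $e^\Phi$ has mean at most $\mathrm{poly}(\ell)$ under $Q_a^w$. The Donsker–Varadhan inequality gives $\mathsf E_i\Phi\le D(\tilde{\mathsf P}_i\|Q_a^w)+O(\log\ell)$.

On a typical window, the normalized output counts on the two intervals are $\mu W_a+o(1)$ and $\mu'W_a+o(1)$. The map $\omega\mapsto|\omega|D(\omega/|\omega|\,\|Q_a)$ is bounded and uniformly continuous on the vectors with $|\omega|\le B$ that are supported on $\operatorname{supp}Q_a$. Now (17) follows from (1) and (15).

**Step 3: Change of measure.** This step follows the method of Lai [20]. Let $\mathcal F_t=\sigma(\Omega,Y^t)$. The likelihood ratio of $\mathsf P_1$ to $\mathsf P_0$ on $\mathcal F_t$ is $e^{\Lambda_t}$, where
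$$\Lambda_t=\sum_{j\le t}\log\frac{V_s(Y_j|X_j)}{V_r(Y_j|X_j)}.$$
Let $T$ and $T'$ be the first times at which $\Lambda_t$ reaches $\theta\ell-3\eta$ and $\beta\ell-3\eta$, respectively, where $\eta=\ell^{2/3}$. Truncate both at $\lfloor B\ell\rfloor$. From now on, $\mu$ and $\mu'$ refer to these times.

The increments are bounded, so $\Lambda_T\le\theta\ell-3\eta+O(1)$. Consequently,
$$A\in\mathcal F_T,\quad \mathsf P_0(A)\le\mathrm{poly}(\ell)\epsilon^\theta\quad\Longrightarrow\quad\mathsf P_1(A)=o(1).\tag{18}$$
The same argument at $T'$, together with (14), gives $\mathsf P_1(N\le T')=o(1)$. Hence
$$\mathsf E_1[|\mu|+|\mu'|]\le(1+o(1))\mathsf{ADD}_{rs}/\ell+o(1).\tag{19}$$

**Step 4: The early inputs are admissible.** We prove that
$$\operatorname{dist}(\mu,\operatorname{cone}\mathcal A_{rs})\to0\quad\text{in }\mathsf P_1\text{-probability}.\tag{20}$$

Realize the channel in the window by pairs $(Y_t(x),\tilde Y_t(x))\sim p_a(\cdot,\cdot|x)$, independent over $(t,x)$ and independent of $\Omega$. The actual outputs are the entries at $x=X_t$. Define a *shadow process*, driven only by the receiver's noise:
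$$X^\circ_t=\varphi_t(\Omega,\tilde Y^{\circ,t-1}),\qquad\tilde Y^\circ_t=\tilde Y_t(X^\circ_t).$$
It coincides with the actual process until the first $t$ at which $X_t\ne\varphi_t(\Omega,\tilde Y^{t-1})$. By (16),
$$\mathsf P_0(X^w\ne X^{\circ,w})=O(\Xi_0).\tag{21}$$

*Case (N).* Given $\Omega$, the sequence $X^w$ is a function of the array $(Y_t(x))$, and $X^{\circ,w}$ is a function of the array $(\tilde Y_t(x))$. By Witsenhausen's theorem [15], the maximal correlation between two arrays formed from independent pairs is the largest maximal correlation of a single pair. Here it is some $\rho<1$ that does not depend on $w$.

For functions $f$ and $f'$ of the respective arrays, it follows that $\mathsf E(f-f')^2\ge(1-\rho^2)\operatorname{Var}f$. Apply this to the indicators of each input sequence, and sum:
$$2\mathsf P_0(X^w\ne X^{\circ,w}|\Omega)\ge(1-\rho^2)\Big(1-\max_{x^w}\mathsf P_0(X^w=x^w|\Omega)\Big).$$
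So there is a sequence $x_*^w(\Omega)$ with $\mathsf P_0(X^w\ne x_*^w)=O(\Xi_0)$. By (13) and (18), $X^T=x_*^T$ with $\mathsf P_1$-probability $1-o(1)$.

Apply (17) with $i=0$, at the time that maximizes $G_r$ over the normalized counts of input prefixes of length at most $B\ell$. By (13), this maximum tends to zero in $\mathsf P_0$-probability. The same then holds for the prefixes of $x_*^w(\Omega)$. This is a statement about $\Omega$ alone, so it also holds under $\mathsf P_1$.

Thus $G_r(\mu)\to0$ in $\mathsf P_1$-probability. Since $|\mu|\le B$ and $G_r$ vanishes only on multiples of $P_r$, (20) follows.

*Case (F).* By (15) and Assumption 1, some input in the window leaves $\mathcal X_r$ with $\mathsf P_0$-probability $O(\Xi_0)$. Since $\tilde Y=\psi(X,Y)$, disagreement with the shadow process by time $T$ is an event in $\mathcal F_T$. By (18), with $\mathsf P_1$-probability $1-o(1)$, the two processes agree up to $T$ and $\operatorname{supp}\mu\subseteq\mathcal X_r$.

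The likelihood ratio of $\mathsf P_1$ to $\mathsf P_0$ on $\sigma(\Omega,\tilde Y^{\circ,t})$ is $e^{\Lambda^\circ_t}$, where
$$\Lambda_t^\circ=\sum_{j\le t}\log\frac{W_s(\tilde Y_j^\circ|X_j^\circ)}{W_r(\tilde Y^\circ_j|X_j^\circ)}.$$
Let $\Phi_t$ be $t$ times the divergence of the type of $\tilde Y^{\circ,t}$ from $Q_r$.

For any laws $P,Q$ and event $A$, we have $P(A)\le2Q(A)+2D(P\|Q)$. This follows from the triangle inequality in $L^2$ and the bound $\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q)$. Combining it with (13), (15), (21) and the method of types, we get for every integer $0\le z\le\theta\ell$
$$\mathsf P_0(\Phi_t\ge z)\le\mathrm{poly}(\ell)e^{-z}.$$
Therefore
$$\mathsf P_1(\Phi_t\ge z,\ \Lambda^\circ_t\le z-\eta)\le\mathrm{poly}(\ell)e^{-\eta}.$$
By a union bound over $t$ and $z$, with $\mathsf P_1$-probability $1-o(1)$,
$$\min\{\Phi_t,\theta\ell\}\le\Lambda_t^\circ+\eta+1\qquad\text{for all }t\le w.\tag{22}$$

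Suppose that the window is typical and that the two processes agree up to $T$. Data processing gives
$$\Lambda^\circ_T=\ell D(W_s\|W_r|\mu)+O(\ell^{0.6})\le\Lambda_T+O(\ell^{0.6})\le\theta\ell-3\eta+O(\ell^{0.6}).$$
So at $t=T$ the right side of (22) is below $\theta\ell$, and the minimum equals $\Phi_T$. Dividing by $\ell$,
$$|\mu|\,D\big(\mu W_s/|\mu|\,\big\|\,Q_r\big)\le D(W_s\|W_r|\mu)+o(1).$$
Together with $\operatorname{supp}\mu\subseteq\mathcal X_r$ and compactness of $\{|\mu|\le B\}$, this proves (20).

**Step 5: Conclusion.** Let $f(\mu)=uG_s(\mu)+v|\mu|$. By Assumptions 1 and 2,
$$c_f:=\min_P[f(P)+D_{rs}(P)]>0 .$$
Hence the two minima
$$f_1=\min_{P\in\mathcal A_{rs}}\frac{f(P)}{D_{rs}(P)},\qquad f_2=\min_{D_{rs}(P)>0}\frac{f(P)}{D_{rs}(P)}$$
are attained. The minimum in (11) equals $\theta f_1+(\beta-\theta)f_2$. Choose $B$ so that $c_fB-\beta$ exceeds this number.

Consider a typical window under $\mathsf P_1$. If $\Lambda_t$ reaches the second threshold by time $B\ell$, then $D_{rs}(\mu)=\theta+o(1)$ and $D_{rs}(\mu')=\beta-\theta+o(1)$. By (20), outside an event of vanishing probability,
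$$f(\mu)+f(\mu')\ge\theta f_1+(\beta-\theta)f_2-o(1).$$
Otherwise $|\mu|+|\mu'|=B-o(1)$ and $D_{rs}(\mu+\mu')\le\beta+o(1)$. Then $f(\mu)+f(\mu')\ge c_fB-\beta-o(1)$, and the same bound holds.

Take expectations, using $f\ge0$, and apply (17) with $i=1$ and (19). This gives (11). ∎

## Appendix B: Proof of Lemma 1

Suppose some state is active, so that (F) holds. The supports of $W_a(\cdot|x)$ then do not depend on $a$. For $P$ supported on $\mathcal X_r$, define
$$g_s(P)=D(W_s\|W_r|P)-D(PW_s\|Q_r),\qquad h(x,\tilde y)=\log\frac{W_s(\tilde y|x)Q_r(\tilde y)}{W_r(\tilde y|x)\,PW_s(\tilde y)}.$$
The function $g_s$ is concave, and $g_s(P)$ is the mean of $h$ under $P\times W_s$.

*Positivity.* We show that $g_s(P_r)>0$ and $g_s(P_{rs})>0$ for every active $s$. The number $g_s(P_r)$ is the conditional divergence between the backward channels of $P_r\times W_s$ and $P_r\times W_r$. If it vanished, then $W_s(\tilde y|x)=\alpha(\tilde y)W_r(\tilde y|x)$ for $x\in\mathcal X_r$, where $\alpha=P_rW_s/Q_r>0$. This would give $g_s(P)=-D(PW_s\|P_rW_s)$.

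Every admissible $P$ would then satisfy $PW_s=P_rW_s$, hence $PW_r=Q_r$, hence $P=P_r$. So $s$ would not be active. Thus $g_s(P_r)>0$. Since $P_{rs}$ was formed by mixing an admissible law with $P_r$, concavity gives $g_s(P_{rs})\ge\delta g_s(P_r)>0$.

*Constants.* Let $2g$ be the smallest of these positive numbers. By (F), the laws $P_r\times W_a$, $a\in\mathcal S$, are distinct. Choose $\zeta$ so small that their closed $\zeta$-neighbourhoods are disjoint, and that $\sum_ih(x_i,\tilde y_i)\ge gL$ on $\mathcal T(P,s)$ for every active $s$ and $P\in\{P_r,P_{rs}\}$. Let $p_*=\min_{x\in\mathcal X_r}P_r(x)$, and choose $J\ge2$ with $gJ\ge2+\log(1/p_*)$.

Let $b(x|\tilde y)$ be the backward channel of $P\times W_s$. Then $P(x)W_r(\tilde y|x)=Q_r(\tilde y)\,b(x|\tilde y)\,e^{-h(x,\tilde y)}$. Summing over input subblocks, for every $\tilde{\boldsymbol y}$,
$$\sum_{\boldsymbol x:\,(\boldsymbol x,\tilde{\boldsymbol y})\in\mathcal T(P,s)}P^L(\boldsymbol x)W_r^L(\tilde{\boldsymbol y}|\boldsymbol x)\le e^{-gL}Q_r^L(\tilde{\boldsymbol y}).\tag{23}$$

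*Induction.* Work in the constant state $r$. Suppose that, for the subblocks before $j$, the idle laws are at most $2P_r^L$ and the outputs are i.i.d. $Q_r$.

If $A_j=s$, then for some $i\ge J$ the last $i$ subblocks consist of $J$ idle subblocks in $\mathcal T(P_r,s)$, followed by $i-J$ mode-$s$ subblocks in $\mathcal T(P_{rs},s)$. Apply (23) to each of them, and divide by the probability of the output history. For every such history,
$$q_j(s)\le\sum_{i\ge J}2^Je^{-gLi}\le2^{J+1}e^{-gLJ}.$$
For large $L$, this gives $\sum_sq_j(s)\le e^{-L}p_*^L$. All the laws $P_{rs}$ are supported on $\mathcal X_r$, so $\sum_sq_j(s)P_{rs}^L\le e^{-L}P_r^L$ pointwise. Hence (3) is a probability law, and
$$(1-e^{-L})P_r^L\le P_j^\circ\le(1-e^{-L})^{-1}P_r^L .$$
Given the receiver's past outputs, the input of subblock $j$ has law
$$\sum_sq_j(s)P_{rs}^L+\Big(1-\sum_sq_j(s)\Big)P_j^\circ=P_r^L .$$
Its output is therefore $Q_r^L$-distributed and independent of the earlier outputs. This completes the induction. ∎
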